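# Approximating orthants by halfspaces: exact orders for tensor splines and two-layer ReLU$^k$ networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the exact order of best approximation of a fixed tensor product spline by two-layer ReLU$^k$ networks with $n$ neurons and unrestricted weights. The domain is bounded and has dimension $d\ge2$. The spline has degree $r$, simple knots, and an interior vertex at which it is singular in all variables. The error is measured in $H^m$ with $m\le\min\{k,r\}$. For $r=k$ and $m=0$ the order is $n^{-k-1}$ if $d<2k+2$, it is $n^{-k-1}(\log n)^{k+3/2}$ if $d=2k+2$, and it is $n^{-(k+1/2)d/(d-1)}$ if $d>2k+2$. In particular, near its corner a quadrant is approximated by linear combinations of $n$ halfplanes with an $L^2$ error of exact order $n^{-1}(\log n)^{3/2}$.

**Mathematics Subject Classification** 41A15 · 41A25 · 41A30 · 41A46 · 44A12

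## 1 Introduction

We study approximation on a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, from the set $\mathcal F_n$ of two-layer networks

$$g(x)=\sum_{i=1}^n a_i\,\big(w_i\cdot(x,1)\big)_+^k,\qquad a_i\in\mathbb R,\quad w_i\in\mathbb R^{d+1}\setminus\{0\}.\tag{1}$$

Here $k\ge0$ is an integer, and $(z)_+^0$ is the Heaviside function. The quantity of interest is

$$E_n(f):=\inf_{g\in\mathcal F_n}\|f-g\|_{H^m(\Omega)}.$$

Li, Lu, Mathé and Pereverzev [8] use such networks to approximate a function together with its derivatives. They close their paper with a problem. In one variable the networks (1) are splines. In several variables tensor splines are built on orthants, whereas neurons live on halfspaces. How well, then, can orthants and tensor splines be approximated by networks? We give the exact order in $n$ for every fixed tensor spline with simple knots and a vertex in $\Omega$.

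For the Barron space, [8, Thm. 9] gives the rate $n^{-1/2-1/d}$ when $m<k$. The sharp $L^2$ exponent for its unit ball is $\frac12+\frac{2k+1}{2d}$, by Siegel and Xu [14]. The same authors obtain the rate $n^{-(k+1-m)}$ for very smooth targets [13]. Ridge approximation of Sobolev classes is treated in [9, 12], and that of radial functions in [7, 11]. For cubes and quadrants, qualitative obstructions are known [3], [6, Prop. 5.4].

The closest quantitative work that we know is by Wang [15]. It concerns critical Besov balls for $d\ge3$ under a bound on the coefficients. There, too, the exponent is the minimum of two numbers, one of which reflects the available directions. Where logarithms occur in those estimates, the upper and lower bounds do not match. We know of no earlier matching bounds for an orthant or a tensor spline.

The main difficulty is the lower bound at the transition between our two exponents. We show that about $\log n$ scales around a vertex compete for the neurons, although neurons may cluster and carry arbitrarily large cancelling weights.

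The results are stated in Sect. 2. Section 3 contains the upper bound, Sect. 4 two lower bounds of power type, and Sect. 5 the logarithmic lower bound.

## 2 Tensor splines and their approximation orders

**Definition 1** A *tensor spline of degree $r\ge0$* is a finite linear combination $f$ of products $f_1(x_1)\cdots f_d(x_d)$, where each factor is a polynomial of degree at most $r$ or a truncated power $(x_i-z_i)_+^r$. The distribution $\partial_1^{r+1}\cdots\partial_d^{r+1}f$ is a finite combination of Dirac masses. The points of its support are the *vertices* of $f$.

Examples are the indicators of orthants and boxes, the function $\prod_i(x_i)_+^r$, and tensor product B-splines with simple knots. Throughout we put

$$K:=k+1,\qquad s:=k+1-m,\qquad \gamma:=\frac{(r+\frac12)d-m}{d-1}.$$

These numbers satisfy

$$rd-k=(d-1)(\gamma-s)+(d-2)(s-\tfrac12).\tag{2}$$

Constants in $\lesssim$ and $\asymp$ may depend on $f,\Omega,d,k,r,m$, but never on $n$ or on the network. We write $\langle\xi\rangle=1+|\xi|$ and $\mathcal S$ for the Schwartz class. The *spectrum* of a function is the support of its Fourier transform.

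**Theorem 1** *Let $d\ge2$, and let $k,r,m$ be integers with $0\le m\le\min\{k,r\}$. Let $f$ be a tensor spline of degree $r$ with a vertex in the bounded domain $\Omega$. Then for $n\ge2$*

$$E_n(f)\asymp\varrho_n:=\begin{cases}n^{-s},&\gamma>s,\\ n^{-s}(\log n)^{s+1/2},&\gamma=s,\\ n^{-\gamma},&\gamma<s.\end{cases}$$

*The upper bound holds without the assumption on a vertex.*

The theorem combines Propositions 5, 6, 7 and 12 below. Comparing $\gamma$ with $s$ for $r=k$ gives the first consequence.

**Corollary 2** *Let $r=k$ in Theorem 1. If $1\le m\le k$, then $E_n(f)\asymp n^{-(k+1-m)}$ for all $d\ge2$. If $m=0$, then*

$$E_n(f)\asymp\begin{cases}n^{-k-1},&d<2k+2,\\ n^{-k-1}(\log n)^{k+3/2},&d=2k+2,\\ n^{-(k+1/2)d/(d-1)},&d>2k+2.\end{cases}$$

**Corollary 3** *Let $d=2$ and $k=m=0$. If $f$ is the indicator of a simple polygon with a corner in $\Omega$, then $E_n(f)\asymp n^{-1}(\log n)^{3/2}$.*

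*Proof* The set $\mathcal F_n$ is affinely invariant. Near the corner, $f$ or $1-f$ is an affine image of the indicator of a quadrant, which gives the lower bound. For the upper bound we triangulate. The indicator of a triangle is a product $h_1h_2h_3$ of indicators of halfplanes with $(1-h_1)(1-h_2)(1-h_3)=0$. Hence it is a linear combination of $1$, the $h_i$, and the affine quadrants $h_ih_j$. □

*Remark 1* In [8] the number of neurons is chosen so that the approximation error matches the noise level $\delta$. For $r=k$, $m=0$ and $d=2k+2$ this takes $n\asymp\delta^{-1/(k+1)}(\log(1/\delta))^{(2k+3)/(2k+2)}$ neurons. No penalty or training method can lower this order.

## 3 The upper bound

We expand $f$ into ridge B-splines and count the large terms. Ridge expansions of this general kind go back to [2, 12]; see also [15].

**Lemma 4** *Let $h$ be a univariate polynomial or $h(z)=z_+^r$, and let $R>0$. There is a bounded sequence $(\psi_j)_{j\ge0}$ of real functions in $\mathcal S(\mathbb R)$, with spectra in $\{1\le|\tau|\le4\}$, such that $h(z)=\sum_j2^{-jr}\psi_j(2^jz)$ in $L^2(-R,R)$.*

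*Proof* Take a smooth even $\vartheta$ supported in $\{1\le|\tau|\le4\}$ with $\sum_{j\ge0}\vartheta(2^{-j}\tau)=1$ for $|\tau|\ge2$. By homogeneity $\vartheta(2^{-j}D)z_+^r=2^{-jr}\psi(2^jz)$ with one $\psi\in\mathcal S$. The sum of these pieces differs from $z_+^r$ by a smooth function.

A smooth function can be written on $[-R,R]$ as $\varphi h_0$. Here $\varphi\in\mathcal S$ has spectrum in $[-1,1]$ and no zeros in $[-R,R]$, and $h_0$ is smooth and periodic with no frequencies in $[-3,3]$. The last requirement consists of finitely many linear conditions, which we meet by choosing $h_0$ outside $[-R,R]$. Then $\varphi h_0\in\mathcal S$ is the sum of its pieces $\vartheta(2^{-j}D)(\varphi h_0)$, and these decay faster than any power of $2^{-j}$ in $\mathcal S$. □

**Proposition 5** *Every tensor spline of degree $r$ satisfies $E_n(f)\lesssim\varrho_n$.*

*Proof* It suffices to treat one product, with knots at zero and $\Omega\subset[-R,R]^d$. By Lemma 4,

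$$f=\sum_{j\in\mathbb N_0^d}2^{-r|j|}\prod_{i=1}^d\psi_{i,j_i}(2^{j_i}x_i).$$

By symmetry we consider only indices with $j_1=\max_ij_i$. Write $x=(x_1,x')$, $q=j_2+\dots+j_d$ and $J=\operatorname{diag}(2^{j_2},\dots,2^{j_d})$.

Multiply the factors with $i\ge2$ by a fixed cutoff which equals one on $[-R,R]^{d-1}$ and is supported in $(-2R,2R)^{d-1}$. The result is $\Theta(Jx')$, where $\Theta$ lies in a bounded subset of $\mathcal S$. Let $c=\pi/(8R)$. For $1\le|\tau|\le4$, the Fourier series with period $2\pi/(c|\tau|)\ge4R$ gives

$$\Theta(Jx')=2^{-q}\Big(\frac{c|\tau|}{2\pi}\Big)^{d-1}\sum_{v\in\mathbb Z^{d-1}}\widehat\Theta(c\tau J^{-1}v)\,e^{ic\tau v\cdot x'},\qquad x'\in[-R,R]^{d-1}.$$

We insert this into the Fourier integral of the first factor and obtain, on $\Omega$,

$$\prod_i\psi_{i,j_i}(2^{j_i}x_i)=2^{-q}\sum_vG_{j,v}(2^{j_1}x_1+cv\cdot x'),$$

where $\widehat G_{j,v}(\tau)=(c|\tau|/2\pi)^{d-1}\widehat\psi_{1,j_1}(\tau)\widehat\Theta(c\tau J^{-1}v)$. The functions $G_{j,v}$ are real, and $\langle J^{-1}v\rangle^NG_{j,v}$ is bounded in $\mathcal S$ for every $N$.

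Let $M_k$ be the cardinal B-spline of degree $k$, a combination of $k+2$ truncated powers. For $G$ in a bounded subset of $\mathcal S$, a local quasi-interpolant with knots $2^{-\nu}\mathbb Z$ has pointwise error $O(2^{-\nu K}\langle z\rangle^{-N})$. Telescoping and the local stability of the B-spline basis [4, Ch. 5] give

$$G(z)=\sum_{\nu\ge0}\sum_{i\in\mathbb Z}c_{\nu,i}M_k(2^\nu z-i),\qquad|c_{\nu,i}|\lesssim2^{-\nu K}\langle2^{-\nu}i\rangle^{-N}.$$

The function $M_k(2^\nu(2^{j_1}x_1+cv\cdot x')-i)$ is supported in a slab, and its $H^m(\Omega)$ norm is $O(2^{(\nu+j_1)(m-1/2)}\langle J^{-1}v\rangle^m)$. Thus $f$ is a sum of functions $\phi_{j,v,\nu,i}\in\mathcal F_{k+2}$ with

$$\|\phi_{j,v,\nu,i}\|_{H^m(\Omega)}\le C_NA_j\,2^{-\nu(s+1/2)}\big(1+|J^{-1}v|+2^{-\nu}|i|\big)^{-N}.$$

Here, with $\alpha=r-m+\frac12>0$ and $l=\sum_{i\ge2}(j_1-j_i)$,

$$A_j=2^{-(r+1)q-\alpha j_1}=2^{-(\gamma+1/2)q}\,2^{-\alpha l/(d-1)}.$$

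Put $p=1/(s+\frac12)$ and fix $N>d/p$. We count the terms of norm greater than $t\in(0,\frac12)$. For given $j,\nu$ there are none unless $X:=C_NA_j2^{-\nu/p}/t\ge1$, and then there are $O(2^{q+\nu}X^{d/N})$. Summation over $\nu$ gives $O(2^q(A_j/t)^p)$. The index $j$ is determined by $q$ and the differences $j_1-j_i$, and the sum over these differences converges. The total count is therefore at most

$$Ct^{-p}\sum_{q\ge0:\ 2^{q(\gamma+1/2)}\le C/t}2^{q(1-p(\gamma+1/2))}.$$

In the three cases of Theorem 1 this is $O(t^{-p})$, $O(t^{-p}\log(1/t))$ and $O(t^{-1/(\gamma+1/2)})$, respectively. So the $n$-th largest norm is $O(n^{-1/2}\varrho_n)$. Since $\min\{s,\gamma\}>\frac12$, the series converges absolutely, and the norms after the $n$-th have sum $O(n^{1/2}\varrho_n)$.

We finish with Maurey's sampling argument, applied to the tail as in [5]. Keep the $n$ largest terms. Draw $n$ of the others independently, with probabilities proportional to their norms, and form the unbiased estimator of the tail. Its mean squared error is $O(n^{-1}(n^{1/2}\varrho_n)^2)$. Hence some network with $2(k+2)n$ neurons has error $O(\varrho_n)$. □

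## 4 Lower bounds of power type

From now on $f$ has a vertex at $0\in\Omega$. Since $E_n(f)$ is nonincreasing, it suffices to consider large $n$. The first bound uses the familiar restriction to lines, cf. [13].

**Proposition 6** *If $\gamma>s$, then $E_n(f)\gtrsim n^{-s}$.*

*Proof* The piecewise constant function $\partial_1^r\cdots\partial_d^rf$ is nonzero on some cell adjacent to the vertex. There $f$ is a polynomial of total degree $rd$, and $rd\ge K$ by (2). So there are a unit vector $e$ and a cylinder in $\Omega$ with axis $e$ on which $|\partial_e^Kf|\gtrsim1$.

Each segment of the cylinder parallel to $e$ splits into at most $n+1$ intervals $I$ on which $g\in\mathcal F_n$ is a polynomial of degree at most $k$. On $I$, the $s$-th derivative of $\partial_e^m(f-g)$ is bounded away from zero, so $\|\partial_e^m(f-g)\|^2_{L^2(I)}\gtrsim|I|^{2s+1}$. By convexity these terms sum to at least $cn^{-2s}$. Integration over the segments completes the proof. □

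The second bound counts directions. As in [7, 9, 11], it uses polynomials on a ball.

**Proposition 7** *In all cases $E_n(f)\gtrsim n^{-\gamma}$.*

*Proof* After a dilation, $\Omega$ contains $\{|x|\le2\}$, and this ball contains no other vertex. Put $W_\alpha=(1-|x|^2)_+^\alpha$ and $\|P\|_\alpha^2=\int P^2W_\alpha$. For $\alpha\ge1$ and univariate $P$ of degree at most $N$, the Gegenbauer expansion gives

$$\int_{-1}^1|P'|^2(1-z^2)^\alpha\,dz\le N(N+2\alpha-1)\int_{-1}^1P^2(1-z^2)^{\alpha-1}\,dz.$$

Applied on chords of the ball, this yields $\|\partial_iP\|_\alpha\lesssim N\|P\|_{\alpha-1}$ in $d$ variables. We have $\partial_i(PW_\alpha)=\tilde PW_{\alpha-1}$ with $\deg\tilde P\le N+1$, and $\|\tilde P\|_{\alpha-1}^2=-\int P\,\partial_i\tilde P\,W_\alpha$. Hence $\|\tilde P\|_{\alpha-1}\lesssim N\|P\|_\alpha$. Fix $\alpha=d(r+1)+1$. By iteration,

$$\|PW_\alpha\|_{H^a(\mathbb R^d)}\lesssim N^a\|P\|_\alpha,\qquad a=0,\dots,d(r+1).\tag{3}$$

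For a unit vector $e$ and $|z|<1$, the integral of $PW_\alpha$ over $\{e\cdot x=z\}$ is $(1-z^2)^{\alpha+(d-1)/2}$ times a polynomial in $z$ of degree at most $N$. Given $g\in\mathcal F_n$, let $V$ consist of those $P$ of degree at most $N$ for which these integrals vanish for all $z$ and all $n$ directions of $g$. Its codimension is at most $n(N+1)$.

Let $C_V(x)=\sup\{P(x)^2:P\in V,\ \|P\|_\alpha\le1\}$, which is the sum of squares of an orthonormal basis of $V$. Let $C_N$ be the same function for all polynomials of degree at most $N$. Products of translated univariate Fejér-type polynomials show that $C_N(x)\gtrsim N^d$ for $|x|\le\frac12$. Therefore

$$\int_{|x|\le1/2}C_VW_\alpha\ge cN^d-n(N+1).$$

Take $N=\lceil Cn^{1/(d-1)}\rceil$ with $C$ large. Then there are $|x_0|\le\frac12$ and $P\in V$ with $\|P\|_\alpha=1$ and $P(x_0)\gtrsim N^{d/2}$.

Put $\psi=(PW_\alpha)(\cdot+x_0)$. All derivatives of $\psi$ up to order $d(r+1)$ are orthogonal to $g$. Integrating by parts $m$ times and using (3), we find

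$$N^{d/2}\lesssim|\psi(0)|\lesssim|\langle f-g,\partial_1^{r+1}\cdots\partial_d^{r+1}\psi\rangle|\lesssim N^{d(r+1)-m}\|f-g\|_{H^m(\Omega)}.$$

Thus $\|f-g\|_{H^m(\Omega)}\gtrsim N^{-(d-1)\gamma}\gtrsim n^{-\gamma}$. □

## 5 The logarithm in the critical case

In coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$, we identify the hyperplane $t=b+u\cdot y$ with the point $p=(u,b)\in\mathbb R^d$. Since $(-z)_+^k-(-1)^Kz_+^k$ agrees almost everywhere with a polynomial of degree $k$, every $g\in\mathcal F_n$ has the form

$$g=\sum_{p\in\mathcal P}a_p(t-b-u\cdot y)_+^k+g_0,\qquad\#\mathcal P\le n,\quad\partial_t^Kg_0=0.\tag{4}$$

### 5.1 An a priori bound for the weights

The norm of a network does not control its individual weights. It does control their smooth averages, with a loss that is polynomial in $n$. The proof borrows the patching of Taylor polynomials from Whitney's extension theorem.

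**Lemma 8** *Let $\Omega_0\subset\Omega$ be compact. Let $\Phi$ be smooth on $\mathbb R^{d+1}\setminus\{0\}$ and positively homogeneous of degree $k$, with $\Phi(-w)=(-1)^K\Phi(w)$. Suppose that $\Phi(w)=0$ unless $\{x:w\cdot(x,1)=0\}$ meets $\Omega_0$. Then every network (1) satisfies*

$$\Big|\sum_ia_i\Phi(w_i)\Big|\le C(\Omega_0,\Omega,k)\,n^{3K+1}\|\Phi\|_{C^K(\{|w|=1\})}\|g\|_{L^1(\Omega)}.$$

*Proof* We use an even partition of unity on the sphere and affine changes of variables. Thus we may assume that $\Omega\supset\{|y|\le1\}\times[-1,1]$ and that $\Phi$ is supported on the hyperplanes with $|p|\le\frac18$. By homogeneity and parity the sum becomes $\sum_{\mathcal P}a_p\Phi(p)$, in the notation of (4). We normalize $\|\Phi\|_{C^K(\mathbb R^d)}\le1$.

Put $\pi_y(p)=b+u\cdot y$. For $\psi\in C_c^\infty(-1,1)$,

$$\int g(y,t)\psi^{(K)}(t)\,dt=(-1)^Kk!\sum_{\mathcal P}a_p\psi(\pi_yp).\tag{5}$$

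Powers of linear forms span the homogeneous polynomials. So we can fix finitely many small balls $U_\iota\subset\{|y|\le1\}$ with the following property. For any $y_\iota\in U_\iota$, every homogeneous polynomial of degree $i\le k$ is a combination of the $\pi_{y_\iota}^i$, with coefficients bounded by a constant times its norm.

For a unit vector $e$, the set $\{|y|\le1:|\pi_ye|<\epsilon\}$ has measure $O(\epsilon)$. By a union bound and Markov's inequality we may choose $y_\iota\in U_\iota$ such that, with $\pi_\iota=\pi_{y_\iota}$,

$$\|g(y_\iota,\cdot)\|_{L^1(-1,1)}\lesssim\|g\|_{L^1(\Omega)},\qquad|\pi_\iota(p-p')|\ge cn^{-2}|p-p'|\quad(p,p'\in\mathcal P).\tag{6}$$

By (5), it now suffices to write $\Phi=\sum_\iota\psi_\iota\circ\pi_\iota$ on $\mathcal P$, with $\psi_\iota\in C_c^\infty(-1,1)$ and $\|\psi_\iota^{(K)}\|_\infty\lesssim n^{3K+1}$.

For $\nu\ge0$ put $h_\nu=2^{-\nu}/(8n)$. Join points of $\mathcal P$ at distance at most $h_\nu$, and call the components $\nu$-clusters. A $\nu$-cluster $\mathcal C$ has diameter at most $nh_\nu$, and its distance from $\mathcal P\setminus\mathcal C$ exceeds $h_\nu$. Let $p_{\mathcal C}$ be its first point in a fixed ordering of $\mathcal P$. On $\mathcal C$, define $\Phi_\nu$ as the Taylor polynomial of $\Phi$ of degree $k$ at $p_{\mathcal C}$. With $\Phi_{-1}=0$ we have $\Phi=\sum_\nu(\Phi_\nu-\Phi_{\nu-1})$ on $\mathcal P$.

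The difference $\Phi_\nu-\Phi_{\nu-1}$ vanishes on $\mathcal C$ unless $p_{\mathcal C}$ is used as a base point for the first time. So at most $n$ pairs $(\nu,\mathcal C)$ contribute. For each of them the difference is a polynomial

$$\sum_{|\alpha|\le k}c_\alpha(p-p_{\mathcal C})^\alpha,\qquad|c_\alpha|\lesssim(nh_\nu)^{K-|\alpha|},$$

which is zero unless $|p_{\mathcal C}|\le\frac14$. Write it as $\sum_\iota P_\iota(\pi_\iota(p-p_{\mathcal C}))$, where the $i$-th coefficient of $P_\iota$ is $O((nh_\nu)^{K-i})$.

Multiply $P_\iota(\cdot-\pi_\iota p_{\mathcal C})$ by a cutoff which equals one on $\pi_\iota\mathcal C$, is supported within distance $\frac c2n^{-2}h_\nu$ of this set, and has $i$-th derivative $O((n^2/h_\nu)^i)$. By (6) the product vanishes on $\pi_\iota(\mathcal P\setminus\mathcal C)$. It is supported in $(-1,1)$, and its $K$-th derivative is $O(n^{3K})$ by Leibniz's rule. Summing over the pairs $(\nu,\mathcal C)$ gives the $\psi_\iota$. □

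### 5.2 Passage to the space of hyperplanes

For the rest of this section let $\gamma=s$. Then $d$ is even, and (2) gives

$$\ell:=rd-k=(d-2)(s-\tfrac12)\ge0.$$

We take $y=(x_1,\dots,x_{d-1})$ and $t=x_1+\dots+x_d$. After dilating and shrinking the domain, we may assume that $\Omega=(-4,4)^d$ in the variables $(y,t)$. We may also assume that on $\Omega$ the spline is a nonzero multiple of $\prod_i(x_i)_+^r$, plus polynomial multiples of products $\prod_{i\in I}(x_i)_+^r$ with $I\ne\{1,\dots,d\}$.

Fix $g\in\mathcal F_n$ with $\mathcal E:=\|f-g\|_{H^m(\Omega)}\le1$. Let $\xi=(\eta,\tau)$ be the variable dual to $p=(u,b)$, and put

$$\Gamma=\{|\tau|\ge1,\ |\eta|\le|\tau|/2\},\qquad\Lambda=n^{1/(4d)},\qquad\sigma=s+\tfrac{d-1}2.$$

We write $\|F\|_{\dot H^\sigma}=\||\xi|^\sigma\widehat F\|_2$. Fix a distribution $v$ on $\mathbb R$ whose Fourier transform is smooth and equals $\operatorname{sgn}(\tau)\tau^{-\ell}$ for $|\tau|\ge1$. Then $v$ is smooth away from zero.

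The next lemma says that, at frequencies in $\Lambda\Gamma$, the weights of $g$ reproduce a fixed distribution up to a small error.

**Lemma 9** *There is $\beta\in C_c^\infty(\mathbb R^{d-1})$, independent of $g$ and $n$ and without zeros in $\{|u|\le\frac14\}$, for which the following holds. There are a measure $\mu$ consisting of at most $n$ atoms and a tempered distribution $\varepsilon$ such that*

(a) $|\widehat\mu(\xi)|+|\widehat\varepsilon(\xi)|\lesssim n^{3K+1}\langle\xi\rangle^K$;

(b) $|\langle\varepsilon,F\rangle|\lesssim(\mathcal E+n^{-s})\|F\|_{\dot H^\sigma}$ *for $F\in C_c^\infty(\{|p|<\frac15\})$;*

(c) $\langle\mu-\varepsilon,\varphi\rangle=\langle\beta\otimes v,\varphi\rangle$ *for all $\varphi\in\mathcal S$ with spectrum in $\Lambda\Gamma$.*

*Proof* Take $\theta\in C_c^\infty(\{|y|<2\})$ with $\theta=1$ for $|y|\le1$, and $\zeta\in C_c^\infty(\{|p|<1\})$ with $\zeta=1$ for $|p|\le\frac12$. With (4), put $\mu=\sum_{\mathcal P}\zeta(p)a_p\delta_p$. Since $\|g\|_{L^1(\Omega)}\lesssim1$, Lemma 8 gives

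$$|\langle\mu,\varphi\rangle|\lesssim n^{3K+1}\|\varphi\|_{C^K(\{|p|\le1\})}.\tag{7}$$

As in [10], we recover the weights from a Radon transform. We use the local version

$$\mathcal Rh(u,b)=\int\theta(y)\,h(y,b+u\cdot y)\,dy.$$

*Step 1: the spline.* On the hyperplane $p$ we have $x_d=b-\sum_i(1-u_i)y_i$. For $|p|\le\frac14$ it meets the positive orthant in a simplex, possibly empty, on which $\theta=1$. So the transform of $\prod_i(x_i)_+^r$ is

$$c\prod_{i<d}(1-u_i)^{-r-1}\,b_+^q,\qquad q=(r+1)d-1,\quad c>0.$$

Each other term of $f$ has a smooth transform there. To see this, choose $i\notin I$ and parametrize the hyperplane by the coordinates other than $x_i$. Hence $\mathcal Rf-\beta_0\otimes b_+^q$ is smooth for $|p|\le\frac14$, where $\beta_0\in C_c^\infty$ has no zeros in $\{|u|\le\frac14\}$.

*Step 2: the network.* Let $\mathcal K(u,b)=k!\int\theta(y)\,\delta_0(b+u\cdot y)\,dy$. Then

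$$\partial_b^K\mathcal Rg=\sum_{p'\in\mathcal P}a_{p'}\mathcal K(\cdot-p'),\qquad\widehat{\mathcal K}(\eta,\tau)=k!\,(2\pi/|\tau|)^{d-1}\theta(\eta/\tau)\quad(\tau\ne0).$$

For $|p|<\frac14$, the value at $p$ of $\partial^\alpha(\partial_b^K\mathcal Rg-\mathcal K*\mu)$ is $\sum_ia_i\Phi(w_i)$, where

$$\Phi(w)=(1-\zeta(w))\,\partial_p^\alpha\partial_b^K\int\theta(y)\big(w\cdot(y,b+u\cdot y,1)\big)_+^k\,dy.$$

Here $\zeta(w)$ is the value of $\zeta$ at the hyperplane given by $w$, and is zero if the $t$-component of $w$ vanishes.

The function $(e,c)\mapsto\int\theta(y)(e\cdot y+c)_+^k\,dy$ is smooth away from the origin. Its $K$-th derivative in $c$ is even, and vanishes unless $e\cdot y+c$ has a zero in $\operatorname{supp}\theta$. In the formula for $\Phi$, its argument vanishes only if $w$ describes the hyperplane $p$, and near such $w$ we have $1-\zeta=0$. So Lemma 8 applies to $\Phi$, uniformly in $p$.

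Define $Z$ by

$$\mathcal K*\mu=\partial_b^K(\beta_0\otimes b_+^q)+\partial_b^K\big(\zeta\,\mathcal R(g-f)\big)+Z.\tag{8}$$

We have shown that every derivative of $Z$ is $O(n^{3K+1})$ on $\{|p|<\frac14\}$. By (7) and (8), the distributions $n^{-3K-1}Z$ are also bounded by one fixed seminorm on $\mathcal S$.

*Step 3: inversion.* Let $\Pi_0$ be a smooth even symbol of order zero which equals one on $\Gamma$ and is supported in $\{|\tau|\ge\frac12,\ |\eta|\le|\tau|\}$. Put

$$G(\xi)=\frac1{k!}\Big(\frac{|\tau|}{2\pi}\Big)^{d-1}\Pi_0(\xi/\Lambda),\qquad\varepsilon=G(D)\,\partial_b^K\big(\zeta\,\mathcal R(g-f)\big)+G(D)Z.$$

Apply $G(D)$ to (8). The Fourier transform of $b_+^q$ is a nonzero multiple of $\tau^{-q-1}$ away from zero. Since $d$ is even, $|\tau|^{d-1}\tau^{K-q-1}=\operatorname{sgn}(\tau)\tau^{-\ell}$. For large $n$ we therefore get

$$\widehat\varepsilon(\xi)=\Pi_0(\xi/\Lambda)\big(\widehat\mu(\xi)-\widehat\beta(\eta)\widehat v(\tau)\big),$$

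where $\beta$ is a nonzero constant multiple of $\beta_0$. This gives (c), and with (7) it gives (a).

For (b), let $h$ be $\theta\,(g-f)$ times a cutoff in $t$ which equals one on $[-3,3]$ and is supported in $(-4,4)$. Put $U(u,b)=\int h(y,b+u\cdot y)\,dy$, so that $\zeta U=\zeta\,\mathcal R(g-f)$. Plancherel's theorem, first in $b$ and then in $u$, gives

$$\big\||D_b|^{m+(d-1)/2}U\big\|_2=c\,\|\partial_t^mh\|_2\lesssim\mathcal E.$$

Also $\|U(u,\cdot)\|_2\lesssim\mathcal E$ for each $u$, so the displayed bound persists for $\zeta U$. Since $K+d-1-\sigma=m+\frac{d-1}2$, the first summand of $\varepsilon$ satisfies (b).

For the second summand, decompose $G$ dyadically. Then $G(D)$ is a sum over $2^i\gtrsim\Lambda$ of convolutions with kernels $2^{i(2d-1)}\kappa_i(2^ip)$. The $\kappa_i$ are bounded in $\mathcal S$ and all their moments vanish. Split $Z$ by a cutoff supported in $\{|p|<\frac14\}$ and equal to one near $\{|p|\le\frac15\}$. We use the moments on the smooth part and the decay of $\kappa_i$ on the rest. This gives $|G(D)Z|\le C_Nn^{3K+1}\Lambda^{-N}$ on $\{|p|\le\frac15\}$ for every $N$. Finally $\|F\|_1\lesssim\|F\|_{\dot H^\sigma}$ for $F$ supported in this ball, and (b) follows. □

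### 5.3 Local estimates

We now sort the hyperplanes by slope and by distance from the vertex. Fix a smooth $\chi$, supported in $[-1,1]^{d-1}\times\{\frac12\le|b|\le2\}$, with

$$\sum_{j\in\mathbb Z}\sum_{z\in\mathbb Z^{d-1}}\chi(2^ju-z,2^jb)=1\qquad(b\ne0).\tag{9}$$

We call $Q=(j,z)$ a *cell*, and put $u_Q=2^{-j}z$ and

$$T_Q\psi(u,b)=2^{-j(s-1/2)}\psi(2^ju-z,2^jb).$$

The map $T_Q$ preserves the $\dot H^\sigma$ norm, and the supports of the $T_Q\chi$ have bounded overlap. The symmetric quantity

$$\Delta(Q,Q')=\frac{\max\{2^{-j},2^{-j'}\}+|u_Q-u_{Q'}|}{\min\{2^{-j},2^{-j'}\}}$$

satisfies

$$\Delta(Q,Q'')\le\Delta(Q,Q')\Delta(Q',Q''),\qquad\sum_{Q'}\Delta(Q,Q')^{-d}\lesssim1.\tag{10}$$

The first relation follows from the triangle inequality. In the second, level $j'$ contributes $O(2^{-|j-j'|})$.

Let $\chi_\xi(p)=\chi(p)e^{-i\xi\cdot p}$. For $\nu\in\{\mu,\varepsilon\}$ define $\nu_Q(\xi)=\langle\nu,T_Q\chi_\xi\rangle$. We fix

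$$B=K+4d(5K+2),\qquad A=B+d+s,$$

and introduce

$$X_Q=\sup_\xi\frac{|\mu_Q(\xi)|+|\varepsilon_Q(\xi)|}{\langle\xi\rangle^{K+d}},\qquad S_Q=\sum_{Q'}\frac{X_{Q'}}{\Delta(Q,Q')^{B+d}},\qquad Y_Q^2=\int\frac{|\varepsilon_Q(\xi)|^2}{\langle\xi\rangle^{2\sigma}}\,d\xi.$$

Let $L_Q$ be one plus the number of atoms of $\mu$ in $\operatorname{supp}T_Q\chi$. By Lemma 9(a), every cell satisfies

$$X_Q\lesssim n^{3K+1}2^{K|j|}.\tag{11}$$

A cell is *active* if $\Lambda\le2^j\le\Lambda^4$ and $|u_Q|\le\frac18$. There are $O(n)$ active cells. For large $n$ their supports lie in $\{|p|<\frac15\}$, and

$$\sum_{Q\text{ active}}L_Q\lesssim n,\qquad\sum_{Q\text{ active}}Y_Q^2\lesssim(\mathcal E+n^{-s})^2.\tag{12}$$

The first bound is bounded overlap. The second follows by duality from Lemma 9(b) and the inequality

$$\Big\|\sum_QT_Q(\chi\varphi_Q)\Big\|_{\dot H^\sigma}^2\lesssim\sum_Q\|\varphi_Q\|_{H^\sigma}^2.$$

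This holds because, in the Slobodeckij double integral for the left side, only boundedly many terms are nonzero at each pair of points.

**Lemma 10** *There is a continuous seminorm $\|\cdot\|_*$ on $\mathcal S$, independent of $Q$, $g$ and $n$, such that*

$$|\langle\mu-\varepsilon,T_Q(b^A\psi)\rangle|\le\|\psi\|_*\,S_Q,\qquad\psi\in\mathcal S.$$

*Proof* By (9), $T_Q(b^A\psi)=\sum_{Q'}T_{Q'}(\chi\Psi_{Q'})$, where

$$\Psi_{Q'}(u,b)=\lambda^{A-s+1/2}\,b^A\,\psi\big(\lambda u+2^j(u_{Q'}-u_Q),\lambda b\big),\qquad\lambda=2^{j-j'}.$$

The series converges in $H^{K+d}$, since $A>K+d$. By Lemma 9(a) we may apply $\mu-\varepsilon$ term by term.

Let $U$ be a bounded neighbourhood of $\operatorname{supp}\chi$ whose closure misses $\{b=0\}$. By Fourier inversion the term with index $Q'$ is $O(X_{Q'}\|\Psi_{Q'}\|_{C^{K+2d+1}(U)})$. It remains to bound this norm by a seminorm of $\psi$ times $\Delta(Q,Q')^{-B-d}$.

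If $\lambda\le1$, then $\Delta(Q,Q')=\lambda^{-1}(1+2^j|u_Q-u_{Q'}|)$. The bound follows from the power of $\lambda$ and the decay of $\psi$. If $\lambda>1$, the argument of $\psi$ has modulus at least $c\Delta(Q,Q')\ge c\lambda$ on $U$, and the decay of $\psi$ and its derivatives suffices. □

The next lemma is the central step. Its first estimate says that the weights must have a certain size near each active cell. Its second says that a few atoms cannot have this size without producing an error at higher frequencies.

**Lemma 11** *Put $\omega_Q=2^{-j(d-1)(s+1/2)}$. For large $n$, all active $Q$ and all $0<\kappa<1$,*

$$\omega_Q\lesssim S_Q,\qquad X_Q\lesssim\kappa^{1/2}S_Q+(L_Q/\kappa)^sY_Q,$$

*with constants independent of $\kappa$.*

*Proof* Let $\beta_Q(u)=\beta(u_Q+2^{-j}u)$. If $\varphi\in\mathcal S$ has spectrum in $\Gamma$, then Lemma 9(c) and the homogeneity of $\widehat v$ give

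$$\langle\mu-\varepsilon,T_Q\varphi\rangle=2^{-j(s-1/2+d-1+\ell)}\langle\beta_Q\otimes v,\varphi\rangle=\omega_Q\langle\beta_Q\otimes v,\varphi\rangle.\tag{13}$$

*Step 1: the first estimate.* Take $\varphi=\varphi_1(u)\varphi_2(b)\in\mathcal S$, where $\varphi_1$ has integral one and spectrum in $\{|\eta|\le1\}$, and $\varphi_2$ has spectrum in $\{2\le|\tau|\le3\}$. On the latter set $\widehat v$ does not agree with a polynomial. So we can choose $\varphi_2$ with a zero of order $A$ at the origin and $\langle v,\varphi_2\rangle=1$. Then $\varphi\in b^A\mathcal S$, and the right side of (13) is $\omega_Q(\beta(u_Q)+O(2^{-j}))$. Lemma 10 gives $\omega_Q\lesssim S_Q$.

*Step 2: frequencies in a cone.* We claim that

$$|\mu_Q(\xi)-\varepsilon_Q(\xi)|\lesssim\langle\xi\rangle^{-1}S_Q\qquad\text{if }|\eta|\le|\tau|/4.\tag{14}$$

Let $\Pi$ be a smooth symbol of order zero, supported in $\Gamma$ and equal to one on $\{|\tau|\ge2,\ |\eta|\le|\tau|/3\}$. Put $\psi_\xi=(1-\Pi(D))(b^{-A}\chi_\xi)$. Its Fourier transform at $\xi'$ is $(1-\Pi(\xi'))\,\widehat{b^{-A}\chi}(\xi'+\xi)$. On the support of $1-\Pi$ we have $\langle\xi'+\xi\rangle\gtrsim\langle\xi\rangle+\langle\xi'\rangle$. Hence every Schwartz seminorm of $\psi_\xi$ is $O(\langle\xi\rangle^{-1})$.

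Multiplication by $b^A$ does not enlarge a spectrum. So $\chi_\xi-b^A\psi_\xi=b^A\Pi(D)(b^{-A}\chi_\xi)$ has spectrum in $\Gamma$, and (13) yields

$$\mu_Q(\xi)-\varepsilon_Q(\xi)=\langle\mu-\varepsilon,T_Q(b^A\psi_\xi)\rangle+\omega_Q\langle\beta_Q\otimes v,\chi_\xi-b^A\psi_\xi\rangle.$$

The first term is $O(\langle\xi\rangle^{-1}S_Q)$ by Lemma 10. The distributions $\beta_Q\otimes v$ are uniformly tempered, and uniformly smooth near $\operatorname{supp}\chi$. So the second term is $O(\langle\xi\rangle^{-1}\omega_Q)$. With Step 1 this proves (14).

*Step 3: few atoms.* An exponential sum $P(\lambda)=\sum_{l=1}^Lc_le^{it_l\lambda}$ satisfies

$$|P(0)|^2\le\frac LT\int_{-T}^T|P(\lambda)|^2\,d\lambda,\qquad T>0.\tag{15}$$

This Nikolskii inequality is of the type proved by Borwein and Erdélyi [1], and we recall the argument. Take an orthonormal basis of the span of the exponentials in $L^2(0,T)$. The sum of the squared moduli has mean at most $L/T$. So there is $\lambda_0\in[0,T]$ with $|P(\lambda_0)|^2\le(L/T)\|P\|_{L^2(0,T)}^2$ for all $P$ in the span. Applying this to $P(\cdot-\lambda_0)$ gives (15).

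The restriction of $\mu_Q$ to any line is an exponential sum with at most $L_Q$ terms. Fix $\xi_0$ and put $T=L_Q\langle\xi_0\rangle/\kappa$. Averaging (15) over lines gives

$$|\mu_Q(\xi_0)|^2\lesssim\frac\kappa{\langle\xi_0\rangle}\int_{|y|\le1/8}\int_{-T}^T|\mu_Q(\xi_0+\lambda(y,1))|^2\,d\lambda\,dy.$$

The range $|\lambda|\le16\langle\xi_0\rangle$ contributes $O(\kappa\langle\xi_0\rangle^{2(K+d)}X_Q^2)$, and $X_Q\le S_Q$.

In the remaining range, $\xi=\xi_0+\lambda(y,1)$ lies in the cone of (14). Moreover $\langle\xi\rangle\asymp|\lambda|\le T$ and $d\xi=|\lambda|^{d-1}d\lambda\,dy$. So this range contributes at most a constant times

$$\kappa S_Q^2+\int_{\langle\xi\rangle\le CT}|\varepsilon_Q(\xi)|^2\langle\xi\rangle^{1-d}\,d\xi\lesssim\kappa S_Q^2+T^{2s}Y_Q^2.$$

Finally, $\varepsilon_Q$ is the Fourier transform of a distribution supported in $\operatorname{supp}\chi$ whose $H^{-\sigma}$ norm is comparable to $Y_Q$. Hence $|\varepsilon_Q(\xi_0)|\lesssim\langle\xi_0\rangle^\sigma Y_Q$. Since $s\le\sigma\le K+d$, division by $\langle\xi_0\rangle^{K+d}$ gives the second estimate. □

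### 5.4 Summation over the scales

**Proposition 12** *If $\gamma=s$, then $E_n(f)\gtrsim n^{-s}(\log n)^{s+1/2}$.*

*Proof* Call a cell $Q_0=(j_0,z_0)$ *central* if $\Lambda^2\le2^{j_0}\le\Lambda^3$ and $|u_{Q_0}|\le\frac1{16}$. Fix such a cell, write $\Delta_Q=\Delta(Q_0,Q)$, and put

$$X^*=\sup_Q\Delta_Q^{-B}X_Q,\qquad L^*_{Q_0}=\sum_{Q\text{ active}}\Delta_Q^{-d}L_Q,\qquad(Y^*_{Q_0})^2=\sum_{Q\text{ active}}\Delta_Q^{-d}Y_Q^2.$$

Since $2^{|j|}\le n\Delta_Q$, (11) gives $X_Q\lesssim n^{4K+1}\Delta_Q^K$. In particular $X^*$ is finite. If $Q$ is not active, then $\Delta_Q\ge\Lambda/16$, and the choice of $B$ gives $\Delta_Q^{-B}X_Q\lesssim n^{-K-1}$.

By (10) we have $S_Q\lesssim\Delta_Q^BX^*$ for all $Q$. We apply the second estimate of Lemma 11 to the active cells and use $B\ge d(s+\frac12)$. This gives

$$X^*\le C\kappa^{1/2}X^*+C\kappa^{-s}(L^*_{Q_0})^sY^*_{Q_0}+Cn^{-K-1}.$$

Fix $\kappa$ so small that the first term can be absorbed. The first estimate of Lemma 11 gives $\omega_{Q_0}\lesssim S_{Q_0}\lesssim X^*$. Since $\omega_{Q_0}\ge n^{-s-1/2}$ and $s\le K$, the last term can also be absorbed for large $n$. Thus every central cell satisfies

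$$\omega_{Q_0}\lesssim(L^*_{Q_0})^s\,Y^*_{Q_0}.\tag{16}$$

Now $\omega_{Q_0}^{2/(2s+1)}=2^{-j_0(d-1)}$. The number of central cells on level $j_0$ is of order $2^{j_0(d-1)}$, and the number of levels is of order $\log n$. By (16) and Hölder's inequality, with all sums over central cells,

$$\log n\lesssim\sum\omega_{Q_0}^{\frac2{2s+1}}\lesssim\Big(\sum L^*_{Q_0}\Big)^{\frac{2s}{2s+1}}\Big(\sum(Y^*_{Q_0})^2\Big)^{\frac1{2s+1}}.$$

By (10) and (12), the last two sums are $O(n)$ and $O((\mathcal E+n^{-s})^2)$. Therefore $\mathcal E+n^{-s}\gtrsim n^{-s}(\log n)^{s+1/2}$. For large $n$ the term $n^{-s}$ on the left can be dropped. This proves the proposition and completes the proof of Theorem 1. □

## 6 Concluding remarks

Two obstructions govern the approximation of a tensor spline with a vertex. The degree of the activation leads to the exponent $s$, and the number of directions needed to resolve the vertex leads to $\gamma$. When they coincide, (16) shows that each of about $\log n$ dyadic distances from the vertex needs its own share of the neurons. An equal share gives an error of order $(n/\log n)^{-s}$ per scale, and these errors add in squares.

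For $r=k$ and $m=0$, the exponent $\min\{s,\gamma\}$ is strictly larger than the sharp exponent $\frac12+\frac{2k+1}{2d}$ of the Barron ball. In this sense orthants are easier for two-layer networks than the hardest Barron functions.

Our constants depend on the dimension and on the spline, in particular on its mesh. We have not determined this dependence, nor the orders in $L^p$ for $p\ne2$.
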